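\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[square,numbers,sort&compress]{natbib}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hfill$\diamond$\end{trivlist}}
\numberwithin{equation}{section}

\begin{document}

\title{Extreme functions with prescribed discontinuities,\\ and a set which cannot be prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sets on which an extreme function for the single-row Gomory--Johnson model with right-hand side $b$ can be discontinuous. Basu, Conforti and Di Summa showed, for $b=1/2$, that the whole line is such a set. The nonempty discontinuity sets of minimal functions are the $\Z$-periodic $F_\sigma$ sets that contain $0$ and are invariant under $x\mapsto b-x$; we call these sets admissible. For every $b\notin\Z$, we prove that each admissible set which is closed, open or countable is the exact discontinuity set of an extreme function. The same holds for each admissible set of packing dimension less than $1/2$. This bound is best possible: we construct an admissible set of packing dimension $1/2$, the union of a closed set and a countable set, which is the discontinuity set of no extreme function.
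\end{abstract}

\section{Introduction}

Let $b\in\R\setminus\Z$. The single-row infinite group model $I_b$ consists of the functions $y:\R\to\Z_+$ of finite support for which
$$\sum_{x\in\R}y(x)x\in b+\Z.$$
A function $\pi:\R\to\R_+$ is {\em valid} if $\sum_x\pi(x)y(x)\ge1$ for all $y\in I_b$. A valid function is {\em minimal} if no other valid function lies below it, and {\em extreme} if it is not the midpoint of two different valid functions. Extreme functions are minimal; see the survey~\cite{survey} for background. We use the following theorem of Gomory and Johnson~\cite{GJ}.

\begin{theorem}\label{th:GJ}
The minimal functions are the subadditive functions $\pi:\R\to\R_+$ that vanish on $\Z$ and are symmetric, in the sense that $\pi(x)+\pi(b-x)=1$ for all $x$.
\end{theorem}

Minimal functions are periodic, so we regard them as functions on $\T=\R/\Z$. We write $x^*=b-x$, and $D(\pi)\subseteq\T$ for the set of points at which $\pi$ is discontinuous. A set $D\subseteq\T$ is {\em admissible} if it is a countable union of closed sets, $0\in D$ and $D^*=D$. A nonempty set is the discontinuity set of a minimal function if and only if it is admissible (Proposition~\ref{prop:minimal}).

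\paragraph{Discontinuous extreme functions.}
Piecewise linear extreme functions with finitely many jumps were studied by Dey et al.~\cite{DRLM}; further examples are collected in~\cite{survey}. K\"oppe and Zhou~\cite{KZfacets}, building on~\cite{KZ6}, obtained an extreme function that is discontinuous throughout two intervals. Basu, Conforti and Di Summa~\cite{BCD} used a Hamel basis to obtain, for $b=1/2$, an extreme function whose graph is dense in $\R\times[0,1]$, so that $D(\pi)=\T$.

In all these examples $D(\pi)$ is a finite union of points and intervals. The last one suggests that extremality might place no restriction on $D(\pi)$ beyond admissibility, and we know of no earlier result that gives one. We show that large classes of admissible sets occur, but not all of them.

Call a set $S\subseteq\T$ {\em thin} if there are compact sets $F_1,F_2,\dots$ with union $S$ and nonzero reals $t_k\to0$ such that, for all $n,j\ge1$,
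$$jt_k\notin F_n-F_n\quad\mbox{for all sufficiently large $k$.}$$
Countable sets are thin. Thin sets have measure zero, because by Steinhaus' theorem the difference set of a set of positive measure is a neighborhood of $0$. The results below hold for every $b\notin\Z$.

\begin{theorem}\label{th:yes}
An admissible set $D$ is the discontinuity set of an extreme function in each of the following cases:
\begin{enumerate}[(a)]
\item $D=D_1\cup D_2$, where $D_1$ is open, $D_2$ is thin, and each is admissible or empty;
\item $D$ is closed.
\end{enumerate}
\end{theorem}

For example, there is an extreme function that is continuous at $b/2$ and at no other point of $\T$. If $b$ is rational, there is one that is continuous exactly at the irrational points.

The restriction imposed by extremality is the following. It needs no measurability assumption. A set is {\em locally closed} if it is the intersection of an open set and a closed set.

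\begin{theorem}\label{th:no}
Let $\pi$ be extreme and $D=D(\pi)$. Let $O=O^*$ be an open subset of $\T\setminus\{0,b\}$ such that no point of $D\cap O$ is the sum of two (possibly equal) nonzero points of $D$. Then $D\cap O$ is thin or is the union of two locally closed sets. In particular, it is thin or $G_\delta$.
\end{theorem}

Call $D$ {\em sum-free} if the hypothesis holds for $O=\T\setminus\{0,b\}$. By the two theorems, a sum-free admissible set that is not $G_\delta$ is the discontinuity set of an extreme function if and only if it is thin. This gives a sharp threshold.

\begin{cor}\label{cor:half}
Every admissible set of packing dimension less than $1/2$ is the discontinuity set of an extreme function. There are a closed admissible set and a countable admissible set whose union has packing dimension $1/2$ and is not the discontinuity set of any extreme function.
\end{cor}

We do not obtain a characterization of all discontinuity sets. For instance, we do not know whether every locally closed admissible set occurs.

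Theorem~\ref{th:no} and Corollary~\ref{cor:half} are proved in Section~\ref{sec:no}, and Theorem~\ref{th:yes} in Sections~\ref{sec:thin} and~\ref{sec:closed}. The constructions borrow several ideas. Discontinuous additive functions were used to build extreme functions in~\cite{BCD}. Creating slack by a convex combination, and then using it up to gain extremality, is the strategy of Basu, Hildebrand and Molinaro~\cite{BHM}. Finding extreme points by Baire category is a standard method for differential inclusions~\cite{DP}. The continuity argument in Proposition~\ref{prop:transfer} is adapted from K\"oppe and Zhou~\cite[Proposition 3.2]{KZ6}.

\section{Triples, perturbations and the discontinuities of minimal functions}

Shifting $b$ by an integer and replacing $\pi(x)$ by $\pi(-x)$ if necessary, we assume $0<b\le1/2$. The fixed points of $x\mapsto x^*$ are $m_1=b/2$ and $m_2=(1+b)/2$. We put $Q=(m_1,m_2)\setminus\{b\}$, and write $\|x\|$ for the distance from $x$ to $\Z$.

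A {\em triple} is a point $(x,y,z)\in\T^3$ with $x+y+z=b$. The {\em slack} of a function $f$ at this triple is $f(x)+f(y)+f(z)-1$. For symmetric $f$ it equals $f(x)+f(y)-f(x+y)$. A bounded subadditive function is nonnegative, since $nf(x)\ge f(nx)$. Hence a bounded symmetric function with $f(0)=0$ is minimal if and only if all its slacks are nonnegative. Triples with a zero entry need not be checked.

A {\em perturbation} of a minimal function $\pi$ is a function $h$ such that $\pi+h$ and $\pi-h$ are minimal. The function $\pi$ is extreme if and only if it has no nonzero perturbation~\cite[Section 2]{survey}. Every perturbation satisfies $h(x^*)=-h(x)$ and $|h|\le\min\{\pi,1-\pi\}$, so it vanishes at $0,b,m_1,m_2$. Moreover,
\begin{equation}\label{eq:h}
\Big|\sum_ih(x_i)\Big|\le\sum_i\pi(x_i)-1\qquad\mbox{whenever }\sum_ix_i=b.
\end{equation}

We use the Interval Lemma in the following form~\cite[Section 4]{survey}: if $f_1,f_2,f_3$ are continuous and $f_1(x)+f_2(y)=f_3(x+y)$ for all $(x,y)$ near $(x_0,y_0)$, then $f_1$ is affine near $x_0$.

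For a minimal function $\pi$, define
$$\ell(x)=\lim_{r\downarrow0}\inf_{\|y-x\|<r}\pi(y),\qquad u(x)=\lim_{r\downarrow0}\sup_{\|y-x\|<r}\pi(y),\qquad\omega=u-\ell.$$
The functions $-\ell$, $u$ and $\omega$ are upper semicontinuous, $u(x)=1-\ell(x^*)$, and $D(\pi)=\{\omega>0\}$.

\begin{prop}\label{prop:minimal}
A nonempty set is the discontinuity set of a minimal function if and only if it is admissible.
\end{prop}

\begin{proof}
The set $\{\omega>0\}$ is $F_\sigma$ and invariant under $x\mapsto x^*$. If it is nonempty then it contains $0$, because $|\pi(x)-\pi(y)|\le\max\{\pi(x-y),\pi(y-x)\}$.

Conversely, let $D=\bigcup_nF_n$ be admissible, with $F_n$ closed. Let $C_n$ be a countable dense subset of $F_n$. Put $g(x)=1/(12n)$ if $n$ is the first index with $x\in C_n$, and $g(x)=0$ if there is none. Then $D(g)=D$. Let $f$ be affine on $[m_1,m_2]$, with $f(m_i)=1/12$ if $m_i\in D$ and $f(m_i)=0$ otherwise. Define $\pi=1/2-g-f$ on $Q$ and $\pi(b)=1$, and extend $\pi$ by symmetry. Then $D(\pi)=D$, and $\pi$ is minimal because $\pi\ge1/3$ outside $0$.
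\end{proof}

\section{The obstruction}\label{sec:no}

\begin{proof}[Proof of Theorem~\ref{th:no}]
Let $(x,y,z)$ be a triple with $x\in O$ and $y,z\ne0$. Since $x^*=y+z$, at least one entry is a continuity point of $\pi$. Approach the other two along sequences on which $\pi$ tends to $\ell$. This gives
\begin{equation}\label{eq:ell}
\ell(x)+\ell(y)+\ell(z)\ge1.
\end{equation}
Let $\gamma=\liminf_{t\to0,\,t\ne0}\pi(t)$. We distinguish two cases.\smallskip

Assume first $\gamma=0$, and choose nonzero $t_k\to0$ with $\pi(t_k)\to0$. Each set $\{x\in O:\delta\le\omega(x)<2\delta\}$, $\delta>0$, is locally closed, hence a countable union of compact sets. Countably many of these sets cover $D\cap O$. Let $F$ be a compact subset of one of them and let $j\ge1$. Suppose that, for infinitely many $k$, there are $x_k\in F$ with $y_k:=x_k+jt_k\in F$. We may assume $x_k\to x\in F$. By \eqref{eq:ell} for the triple $(x_k,jt_k,y_k^*)$, we have $u(y_k)\le\ell(x_k)+j\pi(t_k)$ for large $k$. Therefore
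$$2\delta\le\omega(x_k)+\omega(y_k)\le u(x_k)-\ell(y_k)+j\pi(t_k).$$
In the limit $2\delta\le\omega(x)$, a contradiction. Thus $D\cap O$ is thin.\smallskip

Assume now $\gamma>0$, and let $O'=\{x\in O:\omega(x)<\gamma\}$. The set $O\setminus O'$ is locally closed and contained in $D$. So it suffices to show that $D\cap O'$ is locally closed. Let $\Phi$ be the set of $x\in O'$ such that the slacks of $\pi$ at the triples $(x,y,z)$ with $y,z\ne0$ have infimum zero.

\begin{claim}\label{cl:cover}
Every $x\in O'\setminus\{m_1,m_2\}$ belongs to $\Phi\cup\Phi^*$.
\end{claim}
\begin{cpf}
Otherwise the slack is bounded away from zero on the triples that contain $x$ or $x^*$ and have no zero entry. Then a small multiple of $\mathbf 1_{\{x\}}-\mathbf 1_{\{x^*\}}$ is a nonzero perturbation.
\end{cpf}

\begin{claim}\label{cl:limit}
Let $x_n\to x\in O'$. If all $x_n$ lie in $\Phi$, then $\pi(x_n)\to\ell(x)$. If all $x_n$ lie in $\Phi^*$, then $\pi(x_n)\to u(x)$.
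\end{claim}
\begin{cpf}
By symmetry it suffices to prove the first statement. Take triples $(x_n,y_n,z_n)$ with $y_n,z_n\ne0$ and slack tending to zero. Consider any subsequence along which they converge, say to $(x,y,z)$. If $y=0$, then $z=x^*$, and the lower limit of the slack is at least $\ell(x)+\gamma+\ell(x^*)-1=\gamma-\omega(x)>0$. So $y\ne0$, and likewise $z\ne0$. By \eqref{eq:ell}, along this subsequence
$$\limsup\pi(x_n)\le1-\ell(y)-\ell(z)\le\ell(x).$$
The inequality $\liminf\pi(x_n)\ge\ell(x)$ holds by definition.
\end{cpf}

Every $c\in(D\cap O')\setminus\{m_1,m_2\}$ lies in the closures of both $\Phi$ and $\Phi^*$. Otherwise, by Claim~\ref{cl:cover}, one of these sets contains a neighborhood of $c$, and Claim~\ref{cl:limit} makes $\pi$ continuous at $c$. Hence every point of $N:=(\overline D\setminus D)\cap O'$ also lies in both closures.

Let $p_n\in N$ converge to $x\in O'$. As $\pi$ is continuous at $p_n$, each of $\Phi$ and $\Phi^*$ has a point within $1/n$ of $p_n$ whose value is within $1/n$ of $\pi(p_n)$. Claim~\ref{cl:limit} gives $\ell(x)=\lim\pi(p_n)=u(x)$, so $x\in N$. Thus $N$ is closed in $O'$, and $D\cap O'=\overline D\cap(O'\setminus N)$ is locally closed.
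\end{proof}

The packing dimension of a set is the infimum of the numbers $s$ such that it can be covered by countably many compact sets of upper box dimension at most $s$; see~\cite[Chapter 3]{Falconer}.

\begin{proof}[Proof of Corollary~\ref{cor:half}, given Theorem~\ref{th:yes}]
An admissible set of packing dimension less than $1/2$ is a union of compact sets $F_n$ of upper box dimension less than $1/2$. Each $F_n-F_n$ is a Lipschitz image of $F_n\times F_n$, so it has measure zero. Hence almost every $t$ satisfies $jt\notin F_n-F_n$ for all $n,j\ge1$. The set is thin, and Theorem~\ref{th:yes}(a) applies.

For the example, let $\mathcal A_i=\{0,1,\dots,i-1\}\cup\{i,2i,\dots,i^2\}$ and
$$K_n=\Big\{\sum_{i>n}\frac{a_i}{(i!)^2}:a_i\in\mathcal A_i\Big\}\qquad(n\ge1).$$
Since $\mathcal A_i-\mathcal A_i\supseteq\{0,\dots,i^2-1\}$, the set $K_n-K_n$ contains $[-(n!)^{-2},(n!)^{-2}]$. For $k\ge n$, the compact set $K_n$ is covered by $2^kk!$ intervals of length $2(k!)^{-2}$. As $\log(k+1)!/\log k!\to1$, its upper box dimension is at most $1/2$.

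Let $K=K_n$, with $n$ so large that $K\subseteq[0,b/10]$. Put $J=[2b/5,3b/5]$ and
$$D'=\{0,b\}\cup(m_1+K)\cup(m_1-K),\qquad D''=\{0,b\}\cup\big(J\cap(m_1+\Q)\big).$$
Both sets are admissible, $D'$ is closed and $D''$ is countable. Their union $D$ is sum-free, because sums of two points of $J\cup\{b\}$ lie in $[4b/5,1]$. It is meager and dense in $J$, so it is not $G_\delta$.

Suppose that compact sets $F_i$ cover $D$. By Baire's theorem some $F_i$ contains a nonempty relatively open part of $m_1+K$, and hence a translate of some $K_k$. Then $F_i-F_i$ is a neighborhood of $0$. So $D$ is not thin. By Theorem~\ref{th:no}, no extreme function has discontinuity set $D$. The packing dimension of $D$ is at most $1/2$, and by the first part it is not smaller.
\end{proof}

\begin{remark}
The hypothesis on sums cannot be removed from Theorem~\ref{th:no}. The union of $D''$ with a small symmetric open neighborhood of $\{0,b\}$ is neither thin nor $G_\delta$, but Theorem~\ref{th:yes}(a) applies to it.
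\end{remark}

\section{The construction for open and thin sets}\label{sec:thin}

Let $D=D_1\cup D_2$ be as in Theorem~\ref{th:yes}(a). We first construct a minimal function with discontinuity set $D_2$ that is small on some intervals close to $0$. We then show that a generic modification of it is extreme and has discontinuity set $D$.

\begin{prop}\label{prop:base}
If $D_2\ne\emptyset$, there is a minimal function $\pi_0$ with $D(\pi_0)=D_2$ that is lower semicontinuous on $Q$ and has the following property.
\begin{itemize}
\item[(P)] For every $\eta>0$ there are a real $t$ with $0<|t|<\eta$ and a closed set $E\subseteq\T$ of measure less than $\eta|t|$ such that $\pi_0<\eta$ in a neighborhood of $\{t,2t\}$, and $|\pi_0(x)-\pi_0(y)|<\eta$ whenever $x,y\notin E$ and $\|x-y\|\le3|t|$.
\end{itemize}
\end{prop}

\begin{proof}
Write $(D_2\cap[m_1,m_2])\setminus\{b\}=\bigcup_{n\ge1}F_n$, with compact (possibly empty) sets $F_n$ and numbers $t_k$ as in the definition of thinness. Put $F_0=\{0\}$. All these sets have measure zero. Pass to a subsequence of $(t_k)$, choosing its terms alternately with numbers $1=S_0\le S_1\le\cdots$, so that for every $k\ge1$:
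\begin{enumerate}[(i)]
\item $S_{k-1}|t_k|\le4^{-k}$;
\item $\dist(jt_k,F_n-F_n)\ge2/S_k$ for $1\le j\le k$ and $0\le n\le k$;
\item the closed $1/S_k$-neighborhood of $F_0\cup\dots\cup F_k$ has measure at most $|t_k|/k^2$.
\end{enumerate}
Define the subadditive functions $\lambda_k(x)=\min_{j\ge1}\,(j/k+S_k\|x-jt_k\|)$. Then
\begin{equation}\label{eq:supp}
\lambda_k(x)<1\quad\mbox{implies}\quad\|x\|<k|t_k|\le1/S_{k-1}.
\end{equation}
For $l>k$, (i) gives $S_k\|y\|\le\lambda_l(y)$, and hence $\lambda_k(x+y)\le\lambda_k(x)+\lambda_l(y)$.

Fix $n\ge1$. Choose $R>0$ so that $\{0\}$, $\{b\}$ and $F_n\cup F_n^*$ are more than $3R$ apart. Choose $k_n\ge n$ with $k|t_k|<R$ for all $k\ge k_n$. Put $\rho(0)=0$ and
$$\rho(x)=\min\{1,\inf_{k\ge k_n}\lambda_k(x)\}\quad(x\ne0),\qquad\bar\rho(x)=\min\{1,\inf_{c\in F_n}\rho(x-c)\}.$$
The function $\rho$ is subadditive, continuous outside $0$, and equal to $1$ for $\|x\|\ge R$. The function $\bar\rho$ vanishes on $F_n$ and is continuous elsewhere. Each of the four functions $\rho(x)$, $-\rho(x^*)$, $\bar\rho(x)$, $-\bar\rho(x^*)$ satisfies
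\begin{equation}\label{eq:lip}
f(x+s)\le f(x)+\rho(s)\quad\mbox{for all }x,s.
\end{equation}
Define
$$\pi_n(x)=\tfrac12+\tfrac12\big(\rho(x)-\rho(x^*)\big)+\tfrac16\big(\bar\rho(x)-\bar\rho(x^*)\big).$$
This function is symmetric and at least $1/3$ for $\|x\|\ge R$. If $\|x\|<R$, then $\pi_n(x)=\rho(x)/2$. In this case, for any $y$, the points $y$ and $x+y$ meet the $R$-neighborhood of at most one of $\{0\}$, $\{b\}$, $F_n\cup F_n^*$. So \eqref{eq:lip} gives $\pi_n(x+y)-\pi_n(y)\le\rho(x)/2$. Thus $\pi_n$ is minimal. It is continuous outside $D_2$ and lower semicontinuous on $Q$. The function $\pi_0=\sum_{n\ge1}2^{-n}\pi_n$ has the same three properties.\smallskip

We next show that $\pi_0$ is discontinuous on $D_2$. Let $y\in\{0\}\cup(F_n-F_n)$ and $k\ge k_n$. Then $\lambda_l(y-t_k)\ge1$ for all $l\ge k_n$. For $l=k$ this follows from (ii), and for $l>k$ from (ii) and \eqref{eq:supp}. For $l<k$ it follows from $\|y-t_k-jt_l\|\ge2/S_l-|t_k|\ge1/S_l$, $1\le j\le l$. Hence $\rho(y-t_k)=1$.

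Taking $y=0$ shows that $\pi_0$ is discontinuous at $0$. For $c\in F_n$ we get $\bar\rho(c-t_k)=1$, while $\bar\rho(c+t_k)\le1/k$. Every function that satisfies \eqref{eq:lip} has $\liminf_k[f(c-t_k)-f(c+t_k)]\ge0$, as $\rho(2t_k)\le2/k$. Apply this to all the other terms of $\pi_0$. Fatou's lemma gives $\liminf_k[\pi_0(c-t_k)-\pi_0(c+t_k)]\ge2^{-n}/6$. By symmetry, $D(\pi_0)=D_2$.\smallskip

It remains to verify (P). Let $E_k$ be the set of $x$ such that $x$ or $x^*$ is at distance at most $1/S_k$ from $F_n+jt_k$ for some $0\le n,j\le k$. By (iii) its measure is at most $2(k+1)|t_k|/k^2$. For $1\le n\le k$, the functions $\lambda_l$ with $l\ge k$ do not affect $\pi_n$ outside $E_k$, so $\pi_n$ is $2S_{k-1}$-Lipschitz there. Thus $|\pi_0(x)-\pi_0(y)|\le6\cdot4^{-k}+2^{-k}$ if $x,y\notin E_k$ and $\|x-y\|\le3|t_k|$. For fixed $n$ and large $k$, we have $\pi_n<2/k$ near $t_k$ and $2t_k$. So $t=t_k$ and $E=E_k$ work for large $k$.
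\end{proof}

If $D_2=\emptyset$ we put $\pi_0=0$, for which (P) is trivial.

Using a Hamel basis, choose a nonzero additive function $\theta:\R\to\R$ that vanishes on $\Q+\Q b$. Like every nonlinear additive function, it has a dense graph~\cite{AD}. So the homomorphism $\iota:\T\to\T^2$, $\iota(x)=(x,\theta(x))$, has dense image. We measure distances in $\T^2$ by the sum of the coordinate distances, and put
$$d(x,y)=\|x-y\|+\|\theta(x)-\theta(y)\|.$$
Topological terms refer to $d$ only when this is stated. Finitely many translates of any nonempty $d$-open set cover $\T$, so no such set has measure zero.

Let $\mathcal C$ be the Banach space, under the supremum norm, of functions on $\T$ that are uniformly $d$-continuous and are continuous at every point outside $D_1$. Let $X$ be the set of minimal functions of the form $\alpha\pi_0+f$ with $\alpha\ge0$ and $f\in\mathcal C$. Then $X$ is a nonempty complete metric space, and $D(\pi)\subseteq D$ for all $\pi\in X$. By (P), every $\pi\in X$ satisfies the following.
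\begin{itemize}
\item[(P$'$)] For every $\epsilon>0$, each $d$-neighborhood of $0$ contains a nonempty $d$-open set on which $\pi\le\epsilon$.
\end{itemize}

For $r>0$ and $v\in\T$, define the tent $\tau_v(x)=\max\{0,1-d(x,v)/r\}$ if $v\in D_1$, and $\tau_v(x)=\max\{0,1-\|x-v\|/r\}$ otherwise. It belongs to $\mathcal C$ for small $r$. We use the following observation twice.
\begin{itemize}
\item[(T)] Let $\psi$ be symmetric, $1/(2r)$-Lipschitz for the metric that defines $\tau_0$, and equal to $(1-\tau_0)/2$ where $\tau_0>0$. Then $\psi$ has nonnegative slack at every triple with an entry in $\{\tau_0>0\}$.
\end{itemize}

\begin{prop}\label{prop:open}
For every compact $K\subseteq D_1\setminus\{0,b\}$, the functions $\pi\in X$ with $\inf_K\omega>0$ form a dense open subset of $X$.
\end{prop}

\begin{proof}
Openness is clear. Choose a Lipschitz function $\beta:\T\to[0,1/6]$ with $\beta(x^*)=\beta(x)$, equal to $1/6$ near $K$, and with compact support in $D_1\setminus\{0,b\}$. Let $\chi$ be an odd $1$-periodic Lipschitz function with range $[-1,1]$. For a positive integer $N$ and $r$ small in terms of $N$, the function
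$$\psi(x)=\tfrac12-\tfrac12\big(\tau_0(x)-\tau_b(x)\big)+\beta(x)\chi(N\theta(x))$$
lies in $\mathcal C$. It is minimal, by (T) and because $\psi\ge1/3$ where $\tau_0=0$.

Let $\pi=\alpha\pi_0+f\in X$ and $\pi'=(1-\epsilon)\pi+\epsilon\psi$. Any $x$ is the limit of two sequences along which $\chi(N\theta)$ tends to $1$ and to $-1$, and whose $\theta$-values differ by at most $1/N$. For large $N$, uniform $d$-continuity of $f$ shows that $\pi'$ has oscillation at least $\epsilon/6$ at every $x\notin D_2$ near $K$. These points are dense in a neighborhood of $K$, so the bound holds on $K$ by upper semicontinuity.
\end{proof}

Let $e_p(\pi)$ be the supremum of $|h(p)|$ over all perturbations $h$ of $\pi$.

\begin{prop}\label{prop:chain}
For every $p\notin D_2$ and $c>0$, the functions $\pi\in X$ with $e_p(\pi)<c$ form a dense open subset of $X$.
\end{prop}

\begin{proof}
Suppose that a sequence in $X$ converges to $\pi$, and choose a perturbation of each term. Any cluster point of these perturbations in the compact space $[-1,1]^\T$ is a perturbation of $\pi$. This proves openness.

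Let $\pi=\alpha\pi_0+f\in X$ and $0<\epsilon\le1/8$. We construct $\pi'\in X$ with $|\pi'-\pi|\le\epsilon$ and $e_p(\pi')\le26\epsilon$. The function $\pi'$ will have almost no slack along a long chain of triples.\smallskip

{\em The chain.} As $\pi$ is $d$-continuous at $p$, (P$'$) gives a $d$-ball $I$, of radius $2\delta$ say, such that $\pi(s)\le\epsilon$ and $|\pi(p+s)-\pi(p)|\le\epsilon$ for all $s\in I$. Let $\xi=(1,1/\sqrt2)$. By Kronecker's theorem there is $\Lambda$ such that $\{a\xi:0\le a\le\Lambda\}$, and hence each of its translates, passes within $\delta$ of every point of $\T^2$.

Put $\mu=1/36$. Take $t$ and $E$ from (P), with $\eta$ sufficiently small in terms of $\pi,\epsilon,\delta,\Lambda$, and let $n=\lceil4\Lambda/|t|\rceil$. Since $(n+2)\eta|t|<1$, there is a nonempty open set of points $x_0$ with $x_0+jt\notin E$ for $0\le j\le n+1$. Choose such an $x_0$. Then choose {\em steps} $s_0,s_+,s_-$, with $\iota(s_0)$ close to $t\xi$ and $\iota(s_\pm)$ close to $2t\xi$. Avoiding a set of measure zero at each choice, we ensure that
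\begin{equation}\label{eq:generic}
\mbox{no nontrivial integer combination of $x_0,s_0,s_+,s_-$ lies in $D_2\cup\Z b$.}
\end{equation}
Given $\sigma_0,\dots,\sigma_{n-1}\in\{s_+,s_-\}$, put
$$x_{i+1}=x_i+\sigma_i-s_0,\qquad z_i=(x_i+\sigma_i)^*\qquad(0\le i<n).$$
We call the triples $(x_i,\sigma_i,z_i)$ and $(x_{i+1},s_0,z_i)$ {\em links}. If the steps are close enough to their targets, then for every choice of the $\sigma_i$ the points $x_i$ and $z_i^*$ avoid $E$, and $\iota(x_i)$ is within $|t|$ of $\iota(x_0)+it\xi$. For small $\eta$ this has two consequences.
\begin{itemize}
\item By (P) and the uniform $d$-continuity of $f$, the value of $\pi$ at each step and the slack of $\pi$ at each link are at most $\mu\epsilon$.
\item There are $i_1\le i_2\le i_3\le i_4$ with $x_{i_1},x_{i_4}\in I$, $x_{i_2}\in I^*$ and $x_{i_3}\in p+I$.
\end{itemize}

Let $V$ consist of the steps and all $x_i,z_i$. By \eqref{eq:generic}, $V$ avoids $D_2$, and the points $0,b,v,v^*$ $(v\in V)$ are distinct. Up to order, the links are the only triples in $V$. Indeed, three steps do not form a triple, so by the coefficient of $x_0$ a triple has the form $(x_i,s,z_j)$ with $s$ a step. By the coefficient of $s_0$, either $s=s_0$ and $i=j+1$, or $i=j$ and then $s=\sigma_i$.\smallskip

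{\em The function $\pi'$.} We choose the $\sigma_i$ together with numbers $a(v)$, $v\in V$. Put $a(x_0)=a(s_0)=1/3$ and $a(s_\pm)=1/3\pm\mu$. Given $a(x_i)$, let $\sigma_i=s_-$ if $a(x_i)\ge1/3$, and $\sigma_i=s_+$ otherwise. Define $a(z_i)$ and then $a(x_{i+1})$ by requiring that $(1-\epsilon)\pi+\epsilon a$ have slack exactly $\epsilon\mu/n$ at the two links through $z_i$.

The slack of $a$ at each link lies in $[\mu/n-\mu,\mu/n]$. So $a(x_{i+1})-a(x_i)$ lies in $[0,2\mu]$ if $\sigma_i=s_+$, and in $[-2\mu,0]$ otherwise. It follows that $|a(x_i)-1/3|\le2\mu$ and $|a(z_i)-1/3|\le3\mu$. In particular $1/4\le a\le1/2$. For small $r$, put
$$\psi=\tfrac12-\tfrac12(\tau_0-\tau_b)-\sum_{v\in V}\big(\tfrac12-a(v)\big)(\tau_v-\tau_{v^*}),\qquad\pi'=(1-\epsilon)\pi+\epsilon\psi.$$
Then $\psi\in\mathcal C$ is symmetric, $\psi(0)=0$ and $0\le\psi\le1$.

We check that $\pi'$ is minimal. Triples with an entry in $\{\tau_0>0\}$ are covered by (T). At any other triple all three values of $\psi$ are at least $1/4$. So $\psi$ has nonnegative slack unless all three are below $1/2$, in which case the entries lie in the supports of tents centered in $V$. For small $r$ the centers form a triple, hence a link. On the support of $\tau_v$ we have $\psi\ge a(v)$, and the oscillation of $\pi$ there tends to zero with $r$ because $v\notin D_2$. Since $\pi'$ has positive slack at each link, its slack at these triples is nonnegative for small $r$. Thus $\pi'\in X$.\smallskip

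{\em The estimate.} Let $h$ be a perturbation of $\pi'$. Subtracting the relations for the two links through $z_i$ and using \eqref{eq:h}, we obtain
\begin{gather*}
\pi'(x_{i+1})-\pi'(x_i)=\pi'(\sigma_i)-\pi'(s_0),\\
|h(x_{i+1})-h(x_i)-h(\sigma_i)+h(s_0)|\le2\epsilon\mu/n.
\end{gather*}
Since $\pi'(s_+)>\pi'(s_-)$, there are $c_1,c_2$ with $h(s_\pm)-h(s_0)=c_1+c_2(\pi'(s_\pm)-\pi'(s_0))$. Summing along the chain gives an affine function $A$ such that
$$|h(x_i)-A(i)-c_2\pi'(x_i)|\le\epsilon\qquad(0\le i\le n).$$
On $I$ we have $|h|\le\pi'\le2\epsilon$. Hence $|A(i)|\le3\epsilon+2\epsilon|c_2|$ for $i=i_1,i_4$, and so for all $i$ in between. At $x_{i_2}$ we have $|h|\le2\epsilon$ and $\pi'\ge1-2\epsilon$. This gives $(1-4\epsilon)|c_2|\le6\epsilon$, so $|c_2|\le12\epsilon$ and $|h(x_{i_3})|\le19\epsilon$. Write $x_{i_3}=p+s$ with $s\in I$. The slack of $\pi'$ at $(p,s,x_{i_3}^*)$ is at most $5\epsilon$, and $|h(s)|\le2\epsilon$. By \eqref{eq:h}, $|h(p)|\le26\epsilon$.
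\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:yes}(a)]
Let $P\subseteq\T\setminus D_2$ be countable and $d$-dense in $\T$. By Propositions~\ref{prop:open} and~\ref{prop:chain} and Baire's theorem, there is a dense set of $\pi\in X$ that are discontinuous on $D_1$ and satisfy $e_p(\pi)=0$ for all $p\in P$. If $D_2\not\subseteq D_1$, choose such a $\pi$ in the nonempty open set $X\setminus\mathcal C$. Then $\alpha>0$, so $\pi$ is discontinuous on $D_2\setminus D_1$. Otherwise choose any such $\pi$. In both cases $D(\pi)=D$.

Let $h$ be a perturbation of $\pi$ and $x\in Q$. By (P$'$) there are $s_k$ with $d(s_k,0)\to0$, $\pi(s_k)\to0$ and $x+s_k\in P$. By \eqref{eq:h},
$$|h(x)|\le2\pi(s_k)+\pi(x)-\pi(x+s_k).$$
As $\pi$ is lower semicontinuous at $x$ for $d$, we get $h(x)=0$. By symmetry $h=0$.
\end{proof}

\section{The construction for closed sets}\label{sec:closed}

Let $D$ be closed and admissible. We construct a function that switches between a lower curve $L$ and an upper curve $U$.

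Fix rational multiples $w_1<w_2$ of $b$ in $(3b/4,7b/9)$ with $m_2/2\notin[w_1,w_2]$. Let
$$B_1=(m_1,w_1),\quad B_2=(w_2,m_2),\quad B_3=(b-w_2,b-w_1),\quad B=B_1\cup B_2\cup B_3,$$
and let $M$ be the set of the six endpoints. Then $\T$ is the disjoint union of $B$, $B^*$ and $M$, and $0\in B^*$. We also use the following subintervals of $B$:
$$J_1=\big(\tfrac12+\tfrac{5b}{18},\tfrac12+\tfrac{7b}{18}\big),\qquad J_2=(2w_1-b,2w_2-b).$$

\begin{prop}\label{prop:B}
\begin{enumerate}[(i)]
\item For every $x\ne0$ there is $y\in B$ with $x+y\in B^*$.
\item Let $f:B\to\R$ be affine on each $B_i$, and let $g_1\in J_1$, $g_2\in J_2$. If, for $i=1,2$, the sum $f(x)+f(z)$ is constant over the triples $(x,g_i,z)$ in $B^3$, then $f$ is constant.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The points $y\in(m_1,m_2)$ with $x+y\notin[m_1,m_2]$ form an interval of length $\|x\|$ ending at $m_1$ or $m_2$. We discard those with $y\in[w_1,w_2]$ or $(x+y)^*\in[w_1,w_2]$. They have total length less than $b/18$, and there are none if $\|x\|<b/18$.

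(ii) Regard $B$ as a subset of $(0,1)$, and let $f(x)=a+\sigma x$ on $B_2$. For $x\in(2b/9,5b/6)$, the point $1+b-g_1-x$ lies in $B_2$. So $f(x)-\sigma x$ is constant on $B\cap(2b/9,5b/6)$. This set contains $B_1\cup B_3$ and meets $B_2$, hence $f(x)=a+\sigma x$ on $B$. Comparing $x=z=(b-g_2)/2\in B_3$ with $x=z=(1+b-g_2)/2\in B_2$ gives $\sigma=0$.
\end{proof}

Choose a countable dense subset $C$ of $(D\cap B^*)\setminus\{0\}$ such that
\begin{equation}\label{eq:C}
\mbox{for each $c\in C$, we have $c+c'\notin C$ for all $c'\in C$ close enough to $0$.}
\end{equation}
To do so, start with the set $C_1$ of isolated points of $D$ in $B^*\setminus\{0\}$. Every nonempty relatively open subset of $(D\cap B^*)\setminus(\overline{C_1}\cup\{0\})$ is uncountable. So we can add a countable dense subset of this set that is linearly independent over $\Q$ modulo the span of $C_1\cup\{1\}$. Then \eqref{eq:C} holds. Put
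$$T=\big(B\cup C\cup\{w_1,w_2\}\big)\setminus\big(C^*\cup\{b\}\big).$$
The circle is the disjoint union of $T$, $T^*$ and $\{0,b,m_1,m_2\}$, and $B\setminus T$ is countable.

Given a continuous function $L:\T\to[1/4,1/2]$, put $U(x)=1-L(x^*)$ and define
$$\pi=L\mbox{ on }T,\quad\pi=U\mbox{ on }T^*,\quad\pi(0)=0,\quad\pi(b)=1,\quad\pi(m_1)=\pi(m_2)=\tfrac12.$$
A triple is {\em tight} if $L$ has zero slack there. A point $x$ is {\em supported} if there is a tight triple $(x,y,z)$ with $y,z\in B$.

\begin{prop}\label{prop:transfer}
Suppose that all slacks of $L$ are nonnegative, $L<U$ on $D$, $L=U$ on $M\setminus D$, and every point of $B$ is supported. Then $\pi$ is minimal and $D(\pi)=D$. Every perturbation $h$ of $\pi$ agrees on $B\cap T$ with a continuous function $\bar h:B\to\R$, and
\begin{equation}\label{eq:hbar}
\sum_{i=1}^k\bar h(x_i)=0\quad\mbox{if $k\ge2$, $x_i\in B$, }\sum_ix_i=b\mbox{ and }\sum_iL(x_i)=1.
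\end{equation}
If $\bar h=0$, then $h$ vanishes at every supported point of $T$.
\end{prop}

\begin{proof}
The function $\pi$ is symmetric and $\pi\ge L$ outside $0$. So it is minimal, and it is discontinuous at $0$ and $b$. Every other point of $D$ lies in the closures of both $T$ and $T^*$, so it is a discontinuity point. Near a point outside $D\cup M$, $\pi$ coincides with $L$ or with $U$. At a point of $M\setminus D$, continuity follows from $L\le\pi\le U$ nearby.

Let $(x_0,y_0,z_0)\in B^3$ be tight, $\eta>0$, and let $N\ge1/\eta$ be an integer. Let $x,x'\in B\cap T$ be sufficiently close to $x_0$. Choose $y$ near $y_0$ so that all the points $y^{j}=y+j(x'-x)$ and $z^{j}=b-x-y^{j}$, $0\le j\le N$, lie in $B\cap T$. The slack of $\pi$ is at most $\eta$ at the triples $(x,y^{j+1},z^{j+1})$ and $(x',y^{j},z^{j+1})$. Hence
$$|h(x')-h(x)-h(y^{j+1})+h(y^{j})|\le2\eta\qquad(0\le j<N).$$
Averaging over $j$ gives $|h(x')-h(x)|\le4\eta$. Thus $h|_{B\cap T}$ extends continuously to $B$. The last two assertions follow from \eqref{eq:h}, by approximating the points of $B$ involved by points of $B\cap T$ with the same sum.
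\end{proof}

If $M\subseteq D$, take $L=1/3$. By Proposition~\ref{prop:B}(i) every nonzero point is supported. The Interval Lemma makes $\bar h$ affine on each $B_i$. It is constant by Proposition~\ref{prop:B}(ii), and zero by \eqref{eq:hbar}. So $\pi$ is extreme.\smallskip

From now on we assume $M\not\subseteq D$. The two curves must then meet on $M\setminus D$. We will take $L=3/8$, except for narrow wells with bottom at $1/4$ and the peaks of height $1/2$ that they force.

Let $P=\{0\}\cup(M\setminus D)$. For $p\in P$ we choose a pair $A_p=\{a_p,p-a_p\}\subseteq B$, with $(A_p+A_{p^*})\cap D=\emptyset$ for $p\ne0$. One solution is
$$a_0=\tfrac12,\qquad a_{m_2}=\tfrac{m_2}2,\qquad a_p=a_{p^*}=\tfrac{1+p}2\quad(p\in\{m_1,w_1,w_2\}),$$
for which $A_p+A_{p^*}=\{p,p^*\}$. The conditions are open. So we may move the $a_p$ to make them {\em independent}, by which we mean linearly independent over $\Q$ modulo $\Q+\Q b$.

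Next we choose $\epsilon>0$ and a finite set $G\subseteq B$ that meets $J_1$ and $J_2$ and is independent together with the $a_p$. With $Z_1=G\cup\bigcup_pA_p$, we require the following.
\begin{itemize}
\item[(G1)] If $\|x\|\ge\epsilon$, then $x+g\in B^*$ for at least three $g\in G$.
\item[(G2)] The interval $[-\epsilon,\epsilon]$ lies in $B^*$ and contains no nonzero point of $Z_1+Z_1$. If $0$ is isolated in $D$, it contains no nonzero point of $D$.
\end{itemize}
By Proposition~\ref{prop:B}(i) and compactness, finitely many independent points give (G1) for $\|x\|\ge w_2-w_1$. Three more points in $(w_1-\epsilon,w_1)$ and three in $(w_2,w_2+\epsilon)$ give it for the remaining $x$. As $\epsilon\to0$, the sums involving these six points tend to points $w_i+w_j$ or $w_i+y$, with $y$ chosen earlier. These limits are nonzero, so (G2) holds for small $\epsilon$.

Let $Z=Z_1$ if $0$ is isolated in $D$, and $Z=Z_1\cup\{0\}$ otherwise. Put $W=Z\cup(Z+Z)^*$.

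\begin{claim}\label{cl:Z}
\begin{enumerate}[(i)]
\item $b\notin Z+Z+Z$ and $Z_1\cap(Z_1+Z_1)=\emptyset$.
\item $(Z+Z)\cap(Z+Z)^*$ is disjoint from $D$.
\item For $y\in Z_1$ and $g\in G$, the point $y+g$ is the sum of no other two elements of $Z$.
\item If $x\notin Z$, then $x+g\in W^*$ for at most two $g\in G$.
\end{enumerate}
\end{claim}
\begin{cpf}
A sum of elements of $Z_1$ lies in $\Q+\Q b$ only if its terms split into pairs $A_p$. As $b\notin P$, no three elements of $Z$ add up to $b$. Four can do so only if they form $A_p$ and $A_{p^*}$ with $p\in M\setminus D$, which gives (ii). The second part of (i) follows from the parity of the sum of the coefficients of the independent numbers, and (iii) from the coefficient of $g$. In (iv), either $x=y+y'-g$ with $y,y'\in Z\setminus\{g\}$, or $x=b-y-g$ with $y\in Z$. In both cases $g$ has a negative coefficient in $x$, and at most two elements of $G$ do.
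\end{cpf}

For each $x_0$ with $\|x_0\|\ge\epsilon$, choose $g\in G$ with $x_0+g\in B^*$ and, if $x_0\notin Z$, with $x_0+g\notin W^*$. This is possible by (G1) and Claim~\ref{cl:Z}(iv). Choose a closed interval $N$ centered at $x_0$ such that $N+g\subseteq B^*$, and no $x\in N\setminus\{x_0\}$ has $x\in W$ or $x+g\in W^*$. We keep finitely many of these {\em charts} $(x_0,g,N)$, so that their intervals cover $\{\|x\|\ge\epsilon\}$ and every point of $W\cap B$ is the center of one.

Finally, let $r>0$ be sufficiently small in terms of all the preceding choices. Define
$$Y_1=Z_1\cup(G+[-r,r]),\qquad Y=Y_1\cup Z,\qquad\tau_S(x)=\max\{0,1-\dist(x,S)/r\},$$
$$L(x)=\tfrac18\big(3-\tau_Y(x)+\tau_{Y+Y}(x^*)\big).$$
By Claim~\ref{cl:Z}(i), $\tau_Y(x)$ and $\tau_{Y+Y}(x^*)$ are never both positive. If $0\in Z$, then $Y+Y=(Y_1+Y_1)\cup Y_1$, and the same claim gives
\begin{equation}\label{eq:split}
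\tau_Y=\tau_{Y_1}+\tau_{\{0\}},\qquad\tau_{Y+Y}=\tau_{Y_1+Y_1}+\tau_{Y_1}.
\end{equation}
Let $\Pi$ be the set of $x\in B$ at distance more than $r$ from $Y\cup(Y+Y)^*$. It arises from $B$ by removing {\em holes} of radius at most $3r$ around the points of $W$, and $L=3/8$ on $\Pi$.

\begin{prop}\label{prop:L}
The function $L$ satisfies the assumptions of Proposition~\ref{prop:transfer}. Moreover:
\begin{enumerate}[(i)]
\item if $\tau_{Y_1+Y_1}(x^*)>0$, then $x$ is supported by two points within $r$ of $Y_1$;
\item if $\|x\|\ge\epsilon$ and $\tau_{Y+Y}(x^*)=0$, then $x$ is supported;
\item if $x\in\Pi$ or $0<\tau_{Y_1}(x)<1$, then $x$ lies in a triple in $B^3$ near which all triples are tight.
\end{enumerate}
\end{prop}

\begin{proof}
By Claim~\ref{cl:Z}(i), every triple $(x,y,z)$ has an entry at which $\tau_Y$ vanishes, say $z$. Since $\tau_{Y+Y}(z^*)=\tau_{Y+Y}(x+y)\ge\tau_Y(x)+\tau_Y(y)-1$, the slack is nonnegative. We have $L=U$ exactly on $(Y+Y)\cap(Y+Y)^*$. This set contains $M\setminus D$. It avoids the closed set $D$ by Claim~\ref{cl:Z}(ii).

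For (i), choose $y,y'\in Y_1$ with $y+y'$ nearest to $x^*$. Then $z=x^*-y$ satisfies $\tau_Y(z)\ge\tau_{Y+Y}(x^*)$, so $(x,y,z)$ is tight.

For (ii) and (iii), take a chart $(x_0,g,N)$ with $x\in N$. We consider triples $(x,y,(x+y)^*)$ with $|y-g|\le2r$; their last two entries lie in $B$. If $x_0\notin Z$, such a triple is tight whenever $|y-g|\le r$, which proves both statements.

Otherwise $x_0\in Z_1$. Near $x_0$ the set $Y$ is an interval of radius $e\in\{0,r\}$. By Claim~\ref{cl:Z}(iii), near $x_0+g$ the set $Y+Y$ is an interval of radius $e+r$. Assume $x\ge x_0$; the other side is analogous. Write $x=x_0+e+\alpha$ and $y=g+r+\beta$ with $|\beta|\le r$, and let $\phi(s)=\min\{1,\max\{0,1-s/r\}\}$. The slack equals
$$\tfrac18\big(1+\phi(\alpha+\beta)-\phi(\alpha)-\phi(\beta)\big).$$
It vanishes for $\beta=0$, which proves (ii). It also vanishes if $\beta\le0$ and $\alpha+\beta\ge r$, and if $\alpha,\beta\ge0$ and $\alpha+\beta\le r$. This proves (iii).

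Every $x\in B\cup M$ has $\|x\|>\epsilon$ and $\tau_{Y_1}(x^*)=0$. So it is supported, by (i) or (ii).
\end{proof}

Thus $\pi$ is minimal and $D(\pi)=D$. The next proposition completes the proof of Theorem~\ref{th:yes}(b).

\begin{prop}
The function $\pi$ has no nonzero perturbation.
\end{prop}

\begin{proof}
Let $h$ be a perturbation, and let $\bar h$ be as in Proposition~\ref{prop:transfer}.

\begin{claim}
$\bar h=0$.
\end{claim}
\begin{cpf}
By Proposition~\ref{prop:L}(iii) and the Interval Lemma, $\bar h$ is affine on each component of $\Pi$ and of $\{0<\tau_{Y_1}<1\}$.

We show that $\bar h$ is given by the same affine function on the two sides of each hole with center $x_0\in B$. Use the chart $(x_0,g,N)$. For $x$ near $x_0$ with $|x-x_0|>3r$, both $x$ and $(x+g)^*$ lie in $\Pi$. So \eqref{eq:hbar} gives
$$\bar h(x)=-\bar h(g)-\bar h((x+g)^*).$$
If $x_0\notin Z$, the interval $(N+g)^*$ lies in $\Pi$, and the assertion follows. If $x_0\in Z$, this interval contains a single hole. Its center $(x_0+g)^*$ is not in $Z$, so the assertion follows from the first case. Hence $\bar h$ agrees on $\Pi$ with a function $f$ that is affine on each $B_i$.

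Every triple $(x,y,z)$ with $y\in Y_1$ and $x,z\in\Pi$ is tight. For $y_0\in Z_1$, the set $\{x\in B:x+y_0\in B^*\}$ is a nonempty finite union of open intervals that do not depend on $r$. As $r$ is small, each of them contains a subinterval on which $x$ and $(x+y)^*$ lie in $\Pi$ whenever $|y-y_0|\le r$. So for $g\in G$ the identity $f(x)+f(z)=-\bar h(g)$ extends to all triples $(x,g,z)$ in $B^3$. By Proposition~\ref{prop:B}(ii), $f$ is a constant $a$, and then $\bar h=-2a$ on $Y_1$.

Take $p\in M\setminus D$. The four points $a_p$, $p-a_p$, $a_{p^*}$, $p^*-a_{p^*}$ add up to $b$, and $L=1/4$ at each. By \eqref{eq:hbar}, $a=0$. Thus $\bar h$ vanishes on $\Pi\cup Y_1$. It vanishes on each component of $\{0<\tau_{Y_1}<1\}$, being affine there and zero at both ends. It vanishes on the rest of $B$ by Proposition~\ref{prop:L}(i) and continuity.
\end{cpf}

By Proposition~\ref{prop:transfer}, $h$ vanishes at every point of $T$ covered by Proposition~\ref{prop:L}(i) or (ii). Let $C'\subseteq C$ be the set of the remaining points of $T$. If $0$ is isolated in $D$, then $C'=\emptyset$ by (G2), and we are done.

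Otherwise $0\in Z$, $L(0)=1/4$, and there are $c_n\in C$ with $c_n\to0$. Since $b\notin Z+Z$, we have $c_n\in C'$ for large $n$. By \eqref{eq:split},
$$8\big(U(x)-L(x)\big)=2+\zeta(x)+\zeta(x^*),\qquad\mbox{where }\zeta=\tau_{\{0\}}-\tau_{Y_1+Y_1}.$$
The function $\zeta$ vanishes wherever $\tau_{Y_1+Y_1}$ does. It also vanishes on $[-\epsilon,\epsilon]$, by (G2) and because $A_0$ is the only pair in $Z_1$ with sum zero. For $c\in C'$ we have $\tau_{Y_1+Y_1}(c^*)=0$, and either $\|c\|<\epsilon$ or $\tau_{Y_1}(c^*)>0$. In the latter case $\tau_{Y_1+Y_1}(c)=0$. So $U(c)-L(c)=1/4$ for all $c\in C'$.

Fix $c\in C'$. By \eqref{eq:C}, $(c+c_n)^*\in B\cap T$ for large $n$. The slack of $\pi$ at $(c,c_n,(c+c_n)^*)$ therefore tends to $L(c)+L(0)-U(c)=0$. By \eqref{eq:h}, $h(c_n)\to-h(c)$. Thus $h$ is constant on $C'$, and the constant equals its own negative. So $h=0$ on $T$, and by symmetry $h=0$.
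\end{proof}

\end{document}
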